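# Heavy Ball Momentum Accelerates the Sampling Kaczmarz Motzkin Method: A Three-Quarters Rate with Jittered Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Momentum Sampling Kaczmarz Motzkin* (MSKM) method solves $m$ linear inequalities in $n$ unknowns by stepping towards the most violated of $\beta$ sampled constraints and adding a heavy ball term. Its known mean-square rate is $1-O(\mu)$, where $\mu$ is a Hoffman-type growth constant. This is no better than the rate without momentum. We prove that momentum accelerates the method after two changes: the steps are multiplied by data-independent random factors, and the initial state receives an arbitrarily small perturbation. The resulting linear rate $\rho$ satisfies
$$1-\rho\ \asymp\ \frac{\mu}{\min\{1,\ 1-\beta/m+(n\mu)^{1/4}\}}.$$
For Motzkin's rule $\beta=m$, the number of iterations per digit falls from $\mu^{-1}$ to $n^{1/4}\mu^{-3/4}$. The greedy direction is discontinuous, so the proof uses time reversal and phase-space volume in place of smoothness. A lower bound in dimension three shows that, for $\beta$ proportional to $m$ and guarantees with a bounded prefactor, our tuning of this scheme is optimal up to a factor $\log^{1/4}(e/\mu)$.

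**Keywords:** Kaczmarz Method · Motzkin Method · Linear Feasibility · Heavy Ball Momentum · Acceleration · Randomized Algorithms

## 1 Introduction

This paper concerns the *Linear Feasibility* (LF) problem of finding $x\in\mathbb R^n$ with
$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m. \tag{1}$$

Projection methods for (1) move along one row of $A$ at a time. Agmon [1] and Motzkin and Schoenberg [2] used the most violated row. Leventhal and Lewis [3], following Strohmer and Vershynin [4], used a random row. De Loera, Haddock and Needell [5] interpolated between these rules with the *Sampling Kaczmarz Motzkin* (SKM) method.

Morshed and Noor-E-Alam [6] added Polyak's momentum [7] to SKM. They proved linear convergence and observed clear gains in experiments, but their proved rate is never better than that of SKM. Related momentum schemes appear in [8, 9]. To our knowledge, no valid guarantee for these methods improves the order of the dependence on the Hoffman constant. (The accelerated bound stated in [10] involves $A$ only through its size and singular values. We do not use it as a benchmark, because rows that are never violated can make $A$ well conditioned without making (1) easier.)

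Acceleration is known in neighbouring settings. For equations, it has been proved with Nesterov momentum [11], for the expected iterate of heavy ball Kaczmarz [12], and with mini-batches [13, 14]. For inequalities, square-root rates are available from methods that combine all rows in a smooth objective [15, 16]. We do not claim to outperform these. Our question is whether the heavy ball term can accelerate the greedy single-row iteration itself. We show that it can when the steps are randomized, and we determine the exponent.

**Outline.** Section 2 reviews the methods and summarizes the contributions. Section 3 fixes the tools and assumptions. Section 4 states the algorithm and the results, and Section 5 concludes. The proofs are in Appendices 1–3.

**Notation.** The rows of $A$ are $a_i^T$, and $[m]=\{1,\dots,m\}$. The feasible region is $P$, the projection onto it is $\mathcal P$, and $d(x,P)=\|x-\mathcal P(x)\|$. For a real expression, $(\cdot)^+$ is the positive part.

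## 2 Kaczmarz-Motzkin Type Methods & Our Contributions

**SKM and MSKM.** At iteration $k$, draw a uniform sample $\tau_k$ of $\beta$ rows, and let $i^*\in\tau_k$ have the largest residual. For unit rows, MSKM sets
$$x_{k+1}=x_k-\delta\,(a_{i^*}^Tx_k-b_{i^*})^+a_{i^*}+\gamma(x_k-x_{k-1}). \tag{2}$$
SKM is the case $\gamma=0$.

Let $L$ be the Hoffman constant, $\mu_1=1/(mL^2)$, and $\mu_2=\min\{1,\frac\beta m\|A\|^2\}$. The main theorem of [6] states that
$$\mathbb E\,d(x_{k+1},P)^2\le(1+\alpha)\rho^k\,d(x_0,P)^2$$
for explicit $\alpha\ge0$ and $\rho<1$. Its parameter conditions force $\gamma(\mu_2-\mu_1)<2\mu_1$, and its rate satisfies $\rho\ge1-\mu_1$.

**Randomized heavy ball schedules.** With constant parameters, the heavy ball method does not accelerate on smooth strongly convex functions in general [17]. He and Zhang [18] obtained the rates $O(k^{-4/3})$ and $O(k^{-3/2})$ on smooth convex functions by evaluating gradients at random times. This device is also used in randomized Hamiltonian integrators [19]. Our schedule is a constant-friction version of theirs. Their error estimates require a Lipschitz gradient, whereas the direction in (2) jumps when $i^*$ changes.

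### 2.1 Summary of Our Contributions

**Accelerated linear rate.** Theorem 4.1 covers every sample size and allows $\gamma$ close to one. Its rate is always at least of the order proved in [6]. It is of larger order when $n\mu$ and $q=1-\beta/m$ are both small. Here $\mu$ is any growth constant as in (3) below, and $\mu=\mu_1$ is allowed.

**Sharpness.** Theorem 4.5 shows that the exponent $3/4$ and the dependence on $q$ cannot be improved by retuning the scheme.

| Result | Sample size | Order of $1-\rho$ |
|---|---|---|
| SKM [5], MSKM [6] | any | at most $\mu_1$ |
| Corollary 4.2 | any | $\mu/\min\{1,\ q+(n\mu)^{1/4}\}$ |
| Corollary 4.3 | $\beta=m$ | $n^{-1/4}\mu^{3/4}$ if $n\mu\le1$ |
| Theorem 4.5 ($n=3$, bounded prefactor) | $\beta\asymp m$ | at most $\mu/(q+\mu^{1/4})$ |

**Method of proof.** We split the energy error of a step into two parts. One is centred given the state before the step, and the other is centred given the state after it. Forward–backward decompositions go back to Lyons and Zheng [20]. Volume preservation is a standard tool for Hamiltonian Monte Carlo [21], and energies with a cross term are standard for the heavy ball equation [22]. The new ingredient is the one-step splitting in Lemma 4.

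## 3 Technical Tools

**Assumptions.** As in [6], system (1) is consistent and $\|a_i\|=1$ for all $i$. Ties between residuals are resolved in favour of the smallest index.

**Expectation.** For a sample $\tau$, let $i^*$ maximize $a_i^Tx-b_i$ over $i\in\tau$. Put
$$\theta_\tau(x)=(a_{i^*}^Tx-b_{i^*})^+,\qquad g_\tau(x)=\theta_\tau(x)\,a_{i^*},\qquad f_\tau=\tfrac12\theta_\tau^2,\qquad f=\mathbb E_\tau f_\tau .$$
The function $f$ is the one used in [6, 8], and $\theta=\theta_{[m]}$ is the largest violation. A given row is missed by the sample with probability $q=1-\beta/m$.

**Growth constant.** Fix $0<\mu\le1$ such that
$$2f(x)\ge\mu\,d(x,P)^2\qquad\text{for all }x. \tag{3}$$
Hoffman's theorem [23] gives $L$ with $d(x,P)\le L\|(Ax-b)^+\|$. A maximum is at least an average, so $2f(x)\ge\frac1m\|(Ax-b)^+\|^2$. Hence (3) always holds with $\mu=\mu_1$.

## 4 Jittered Momentum Sampling Kaczmarz Motzkin (JMSKM) Method

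> **Algorithm 1: JMSKM$(A,b,\hat x,\sigma,\beta,\delta,\gamma)$.**
>
> Set $h=\sqrt\delta$. Draw $z_0=(y_0,v_0)$ uniformly from the ball of radius $\sigma>0$ around $(\hat x,0)$ in $\mathbb R^{2n}$.
>
> For $k=0,1,\dots$, independently draw $u_k$ uniformly from $(0,1)$ and a uniform sample $\tau_k$ of $\beta$ rows. Update
> $$\begin{aligned}x_k&=y_k+u_khv_k,& w_k&=v_k-h\,g_{\tau_k}(x_k),\\ y_{k+1}&=x_k+(1-u_k)hw_k,\qquad& v_{k+1}&=\gamma w_k.\end{aligned}\tag{4}$$

Let $s_k=1-u_k+\gamma u_{k+1}\in(0,2)$. Then $x_{k+1}-x_k=hs_kw_k$, so for $k\ge1$,
$$x_{k+1}=x_k-\delta s_k\,(a_{i^*}^Tx_k-b_{i^*})^+a_{i^*}+\gamma\frac{s_k}{s_{k-1}}(x_k-x_{k-1}).$$
This is (2) with parameters $\delta s_k$ and $\gamma s_k/s_{k-1}$, which can be drawn in advance. The cost of an iteration has the same order as in MSKM, and there are no restarts or line searches.

### 4.1 Geometric Interpretation

A particle moves in a straight line and receives one kick, at a random moment, in each time interval of length $h$. The kick points towards the selected half-space. Friction removes about a fraction $1-\gamma$ of the energy per step, and this loss must exceed the energy created by discretization.

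A direct estimate bounds the created fraction by $O(h^2)$, which leads to the rate $\mu$. We show that it is $O(qh^2+\sqrt n\,h^3)$ in the long run. This permits longer steps.

### 4.2 Convergence Results for the JMSKM Algorithm

**Theorem 4.1.** *There are absolute constants $C_0,C\ge2$ with the following property. Let $1\le\beta\le m$, $t\ge1$ and $\delta>0$, and suppose that*
$$C_0\,\delta\,\min\{1,\ q+\sqrt{tn\delta}\}\ \le\ 1-\gamma\ \le\ \sqrt{\mu\delta}. \tag{5}$$
*Put*
$$\rho=e^{-(1-\gamma)/2},\qquad R=\sqrt{2f(\hat x)}+\sigma,\qquad K=C\Big(\frac{R}{\sigma(1-\gamma)}\Big)^{1/t}.$$

1. *For all $k\ge0$,*
$$\mu\,\mathbb E\,d(x_k,P)^2\le2\,\mathbb Ef(x_k)\le K\rho^kR^2.$$
2. *The iterates converge almost surely to a point $x_\infty\in P$, and*
$$\mathbb E\|x_k-x_\infty\|^2\le K\frac{\delta}{(1-\gamma)^2}\,\rho^kR^2.$$

*Proof.* The proof is given in Appendix 2. ∎

The radius $\sigma$ affects the iteration count only logarithmically. The parameter $t$ trades the prefactor against the rate.

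**Corollary 4.2.** *Let $\hat x\notin P$, $t\ge1$ and $\xi=\min\{1,\ q+(tn\mu)^{1/4}\}$. Choose*
$$\sigma=\sqrt{2f(\hat x)},\qquad \delta=\frac{\mu}{(C_0\xi)^2},\qquad \gamma=1-\frac{\mu}{C_0\xi}.$$
*Then, with $\rho=\exp(-\mu/(2C_0\xi))$ and an absolute constant $C'$,*
$$\mathbb Ef(x_k)\le C'\mu^{-1/t}\rho^kf(\hat x),\qquad \mathbb E\|x_k-x_\infty\|^2\le C'\mu^{-1-1/t}\rho^k\,d(\hat x,P)^2 .$$

*Proof.* The right inequality in (5) is an equality. If $\xi<1$, then $\sqrt{tn\delta}\le\sqrt{tn\mu}/\xi\le(tn\mu)^{1/4}$. So the minimum in (5) is at most $\xi$ in all cases, which gives the left inequality. Finally, $R=2\sigma\le2d(\hat x,P)$ and $1-\gamma\ge\mu/C_0$. ∎

**Corollary 4.3 (Motzkin method with momentum).** *Let $\beta=m$, $n\mu\le1$ and $0<\epsilon<1$. With the above parameters and $t=1$, we have $\mathbb E\,d(x_k,P)^2\le\epsilon\,d(\hat x,P)^2$ after*
$$O\Big(n^{1/4}\mu^{-3/4}\log\frac2{\mu\epsilon}\Big)$$
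*iterations.*

*Proof.* Here $\xi=(n\mu)^{1/4}$, and $d(x_k,P)\le\|x_k-x_\infty\|$. ∎

For $\mu=\mu_1$, this replaces the factor $mL^2$ of [5, 6] by $n^{1/4}(mL^2)^{3/4}$. Exact projections without momentum do need order $1/\mu$ steps. For example, take the rows $(\pm\sqrt{1-\mu},\sqrt\mu)$ with $b=0$ and $\mu<\frac12$. From an infeasible point on either boundary line, each projection multiplies the distance to $P$ by exactly $1-2\mu$.

**Corollary 4.4.** *Assume (5) with $t=1$. For Lebesgue-almost every fixed initial state $(y_0,v_0)$, the iterates (4) almost surely converge to some $x_\infty\in P$, with $\limsup_k\|x_k-x_\infty\|^{2/k}\le\rho$.*

*Proof.* For a start drawn from a ball, this follows from Theorem 4.1, Markov's inequality and the Borel–Cantelli lemma. Apply Fubini's theorem for $\sigma=1,2,\dots$. ∎

The last result is the lower bound.

**Theorem 4.5.** *For every $K\ge1$ there is a constant $C_K$ with the following property. Let $n=3$, $m\ge4$, $m/K\le\beta\le m$, $0<\mu\le1$, $0<\delta<2$ and $\gamma,\rho\in(0,1)$. Suppose that Algorithm 1 with $\sigma=\sqrt{2f(\hat x)}$ satisfies*
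$$\mathbb Ef(x_k)\le K\rho^kf(\hat x)\qquad(k\ge0) \tag{6}$$
*for every system of $m$ inequalities obeying (3) and every $\hat x\notin P$. Then*
$$1-\rho\le C_K\,\frac{\mu}{q+\mu^{1/4}} .$$

*Proof.* The proof is given in Appendix 3. ∎

**Remark 4.6.** With $t=\log(e/\mu)$, Corollary 4.2 gives (6) with an absolute constant $K$. Its rate matches Theorem 4.5 up to a factor $O(t^{1/4})$.

## 5 Conclusion

With jittered steps, heavy ball momentum reduces the dependence of Motzkin's method on the growth constant from $\mu^{-1}$ to $\mu^{-3/4}$. Sampling limits the gain to a factor of order $1/q$, so a large gain requires a sample containing most rows. The results are theoretical: the constants were not optimized, and we report no experiments. Two questions remain open.

**Dimension.** We have not determined whether the factor $n^{1/4}$ is optimal.

**Parameter tuning.** Condition (5), like the parameter sets of [6], requires a lower bound on the growth constant. An adaptive choice would be useful.

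## Appendix 1

We use two standard inequalities.

- *Hoeffding's lemma:* if $\mathbb EB=0$ and $|B|\le\ell$, then $\mathbb Ee^{\lambda B}\le e^{\lambda^2\ell^2/2}$.
- *Ville's inequality:* a nonnegative supermartingale starting at $1$ ever exceeds $T$ with probability at most $1/T$.

**Lemma 1.** *Put $r(x)=x-\mathcal P(x)$ and $D_\tau=f-f_\tau$.*

*(a) The maps $\theta_\tau$, $\sqrt{2f}$ and $r$ are 1-Lipschitz. The function $f_\tau$ is convex, $g_\tau(x)$ is a subgradient of it at $x$, and $\|g_\tau(x)\|=\theta_\tau(x)$.*

*(b) We have $(1-q)\theta(x)^2\le2f(x)\le\theta(x)^2\le d(x,P)^2$ and $\langle g_\tau(x),r(x)\rangle\ge2f_\tau(x)$.*

*(c) We have $f_\tau(x')-f_\tau(x)=\int_0^1\langle g_\tau(x+s(x'-x)),x'-x\rangle\,ds$.*

*(d) For fixed $x$, we have $g_\tau(x)=g_{[m]}(x)$ with probability at least $1-q$. For fixed $x,x'$,*
$$\mathbb E|D_\tau(x')-D_\tau(x)|\le4q\,\|x'-x\|\max_{[x,x']}\theta .$$

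*Proof.* The function $\theta_\tau$ is a maximum of zero and of 1-Lipschitz affine functions, and $\sqrt{2f}$ is its $L^2$ norm over $\tau$. The map $I-\mathcal P$ is nonexpansive. Moreover, $f_\tau$ dominates the convex function $\frac12[(a_{i^*}^T\,\cdot-b_{i^*})^+]^2$ and agrees with it at $x$. This proves (a). Part (c) follows because a subgradient of a convex function of one variable equals its derivative almost everywhere.

With probability $1-q$, the sample contains the row selected from $[m]$, and then it selects that row. Together with $a_i^Tr(x)\ge a_i^Tx-b_i$, this proves (b) and the first claim of (d). It also gives $\mathbb E\|g_\tau-g_{[m]}\|\le2q\theta$, and hence $\mathbb E\|g_\tau-\mathbb Eg_\tau\|\le4q\theta$. Now apply (c). ∎

Write $z_k=(y_k,v_k)$, $\omega_k=(u_k,\tau_k)$ and $z_{k+1}=\Phi_{\omega_k}(z_k)$. The map $\Phi_\omega$ consists of three shears followed by a scaling of the velocity by $\gamma$. By Fubini's theorem, a Borel shear preserves volume even if it is discontinuous. Thus $\Phi_\omega$ is a Borel bijection that multiplies volume by $\gamma^n$.

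**Lemma 2.** *Let $Y$ be a Borel function with $\mathbb E_\omega e^{\lambda Y(\zeta,\omega)}\le1$ for every fixed $\zeta\in\mathbb R^{2n}$. Put $\mathcal Y_k=\sum_{j<k}Y(z_{j+1},\omega_j)$. For every ball $\mathcal B\subset\mathbb R^{2n}$ of radius $\varrho$,*
$$\mathbb E\big[e^{\lambda\mathcal Y_k}\mathbf 1_{\mathcal B}(z_k)\big]\le\gamma^{-nk}(\varrho/\sigma)^{2n}.$$

*Proof.* Let $\mathcal B_0$ be the initial ball. We show by induction that
$$\mathbb E[e^{\lambda\mathcal Y_k}\Psi(z_k)]\le\frac{\gamma^{-nk}}{\operatorname{vol}\mathcal B_0}\int\Psi$$
for all Borel $\Psi\ge0$. This is clear for $k=0$. Define $\tilde\Psi(z)=\mathbb E_\omega[e^{\lambda Y(\Phi_\omega z,\omega)}\Psi(\Phi_\omega z)]$. Then
$$\mathbb E[e^{\lambda\mathcal Y_{k+1}}\Psi(z_{k+1})]=\mathbb E[e^{\lambda\mathcal Y_k}\tilde\Psi(z_k)].$$
Substituting $\zeta=\Phi_\omega z$ for each $\omega$ gives
$$\int\tilde\Psi=\gamma^{-n}\int\mathbb E_\omega e^{\lambda Y(\zeta,\omega)}\,\Psi(\zeta)\,d\zeta\le\gamma^{-n}\int\Psi ,$$
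which completes the induction. ∎

## Appendix 2

### Proof of Theorem 4.1

Put $\eta=1-\gamma$ and $\kappa=h\sqrt{tn}\ge h$. Condition (5) gives $C_0h^2\min\{1,h\}\le\eta\le h\sqrt\mu$. Therefore
$$\eta\le h\le C_0^{-1/2}.$$
Below, $C$ and $O(\cdot)$ stand for absolute constants that do not depend on $C_0$. We take $C_0$ large, so $h$ is as small as needed.

One step maps $z=(y,v)$ to $z'=(y',v')$. We write $\omega=(u,\tau)$, $x$, $w$ and $g=g_\tau(x)$ for the quantities in (4). Define
$$H(z)=f(y)+\tfrac12\|v\|^2,\qquad H_\tau(z)=f_\tau(y)+\tfrac12\|v\|^2,\qquad V(z)=H(z)+\frac\eta{2h}\langle r(y),v\rangle .$$
By (3) and (5), $\frac\eta h\|r(y)\|\le\sqrt{2f(y)}$. Hence
$$\tfrac12H\le V\le\tfrac32H. \tag{7}$$
Lemma 1(a) gives $2H(z_0)\le R^2$, so $V(z_0)\le R^2$. Our goal is
$$\mathbb EV(z_k)\le C\Big(\frac R{\sigma\eta}\Big)^{1/t}\rho^kR^2 . \tag{8}$$

Abbreviate $V=V(z)$ and $V'=V(z')$. The energy errors before friction are
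$$\Delta=H(y',w)-H(y,v),\qquad \Delta_\tau=H_\tau(y',w)-H_\tau(y,v).$$

**Lemma 3.** $V'\le\gamma V+\Delta+\eta D_\tau(y)+C\eta hH_\tau(z)$.

*Proof.* Since $r$ is 1-Lipschitz and $\langle r(x),g\rangle\ge2f_\tau(x)$,
$$\begin{aligned}\langle r(y'),w\rangle&\le\langle r(x),w\rangle+(1-u)h\|w\|^2\\&\le\langle r(y),v\rangle+uh\|v\|^2+(1-u)h\|w\|^2-2hf_\tau(x).\end{aligned}$$
Substituting this into the definition of $V'$ gives
$$\begin{aligned}V'\le{}&H(z)+\Delta+\frac{\gamma\eta}{2h}\langle r(y),v\rangle\\&-\eta\Big[\tfrac{1+\gamma}2\|w\|^2-\tfrac\gamma2\big(u\|v\|^2+(1-u)\|w\|^2\big)+\gamma f_\tau(x)\Big].\end{aligned}$$
We have $\|g\|\le\theta_\tau(y)+h\|v\|\le C\sqrt{H_\tau(z)}$. So $\|w\|^2-\|v\|^2$ and $f_\tau(x)-f_\tau(y)$ are both $O(hH_\tau(z))$. As $\eta\le h$, the bracket equals $(1+O(h))H_\tau(z)$. Finally, $H(z)-\eta H_\tau(z)=\gamma H(z)+\eta D_\tau(y)$. ∎

Lemma 1(c) gives $\mathbb E_\omega[h\langle g,v\rangle]=f(y+hv)-f(y)$. Consequently,
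$$\mathbb E_\omega\Delta=\mathbb E_\omega\Big[f(y')-f(y+hv)+\tfrac{h^2}2\|g\|^2\Big],\qquad y'=y+hv-(1-u)h^2g. \tag{9}$$

**Case 1: $q+\kappa\ge\frac12$.** Here $\eta\ge C_0h^2/2$. We have
$$\sqrt{2f(y')}\le\sqrt{2f(y+hv)}+h^2\|g\|,\qquad \mathbb E_\omega\|g\|^2\le CH(z).$$
So (9) gives $\mathbb E_\omega\Delta\le Ch^2V$. By Lemma 3,
$$\mathbb E_\omega V'\le(1-\eta+Ch^2+C\eta h)V\le(1-\eta/2)V,$$
and (8) follows.

**Case 2: $q+\kappa<\frac12$.** Here $\eta\ge C_0h^2(q+\kappa)$. By Lemma 1(b) and (7),
$$f_\tau(y)\le\tfrac12\theta(y)^2\le2f(y)\le4V .$$
All points used in a single step below lie within $Ch\sqrt V$ of $y$. On that ball, $\theta\le C\sqrt V$, and $f$ and $f_\tau$ are $C\sqrt V$-Lipschitz. Therefore
$$y'=y+hv+O(h^2\sqrt V),\qquad v'=v+O(h\sqrt V),\qquad V'=(1+O(h))V. \tag{10}$$
For the cross term in the last estimate, we used $\frac\eta h\|r(y)\|\le C\sqrt V$, $\eta\le h$ and the Lipschitz property of $r$. In particular, almost surely $V(z_k)>0$ for all $k$.

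*Step 1: splitting the energy error.* For a convex function $\psi$ on $\mathbb R$, put
$$J(\psi)=\psi(2)-\psi(1)-\psi(0)+\psi(-1)\ge0 .$$
The number $\psi(1)-\psi(0)$, and every subgradient of $\psi$ at a point of $[0,1]$, lie between $\psi(0)-\psi(-1)$ and $\psi(2)-\psi(1)$. So they differ by at most $J(\psi)$.

Restrict $f_\tau$ to the incoming and outgoing lines:
$$\psi_{\rm in}(s)=f_\tau(y+shv),\qquad \psi_{\rm out}(s)=f_\tau(y'+(s-1)hw).$$
Define
$$S=\frac{J(\psi_{\rm in})}V+4h^2,\qquad S'=\frac{J(\psi_{\rm out})}{V'}+4h^2 .$$
Then $S$ is a function of $(z,\tau)$ alone. Since $w=v'/\gamma$, the quantity $S'$ is a function of $(z',\tau)$ alone.

The points on the two lines differ by $(s-u)h^2g$. Hence $|\psi_{\rm in}-\psi_{\rm out}|\le Ch^2V$ on $[-1,2]$. Together with (10), this gives
$$4h^2\le S\le Ch,\qquad |S-S'|\le Ch^2,\qquad S'\le CS. \tag{11}$$

**Lemma 4.** *Let $\lambda=16tn$. There is a function $Y$ satisfying the hypothesis of Lemma 2, and a function $F=F(z,\omega)$ with $|F|\le S$ and $\mathbb E_\omega F=0$, such that*
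$$\Delta_\tau/V\le F+Y(z',\omega)+C\kappa S .$$

*Proof.* First define
$$M=\psi_{\rm in}(1)-\psi_{\rm in}(0)-h\langle g_\tau(y+uhv),v\rangle .$$
For fixed $(z,\tau)$, Lemma 1(c) gives $\int_0^1M\,du=0$. Also $|M|\le J(\psi_{\rm in})\le SV$. Expanding $\|w\|^2$ gives
$$\Delta_\tau=M+\psi_{\rm out}(1)-\psi_{\rm in}(1)+\tfrac{h^2}2\|g\|^2=M+O(h^2V). \tag{12}$$
In particular, $|\Delta_\tau|\le CSV$.

Next define the following function of $(z',\omega)$:
$$M'=\psi_{\rm out}(1)-\psi_{\rm out}(0)-h\langle g_\tau(y'+(u-1)hw),w\rangle+(2u-1)h^2f_\tau(y').$$
For fixed $(z',\tau)$, we have $\int_0^1M'\,du=0$. Since $f_\tau(y')\le4V'$, we also have $|M'|\le S'V'$.

Put $\bar y=y'-hw=y+uh^2g$. Using $v=w+hg$, we obtain
$$\Delta_\tau=\psi_{\rm out}(1)-\psi_{\rm out}(0)-h\langle g,w\rangle+\Big[f_\tau(\bar y)-f_\tau(y)-\tfrac{h^2}2\|g\|^2\Big].$$
By the subgradient inequality at $\bar y$ and Cauchy–Schwarz, the bracket is at most
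$$h^2\Big(u\,\theta_\tau(\bar y)\theta_\tau(x)-\tfrac12\theta_\tau(x)^2\Big)=(2u-1)h^2f_\tau(y')+O(h^3V).$$
The equality holds because the length $\theta_\tau$ of $g_\tau$ is Lipschitz, although its direction is discontinuous. Since $x=y'+(u-1)hw$, we conclude that
$$\Delta_\tau\le M'+Ch^3V. \tag{13}$$

We use (12) when $S$ is large and (13) when $S$ is small. Let
$$\varepsilon=\frac h{\sqrt{tn}},\qquad \chi=\frac\varepsilon{\varepsilon+S},\qquad \chi'=\frac\varepsilon{\varepsilon+S'}.$$
Then $h^2/\varepsilon=tn\varepsilon=\kappa$ and $1-\chi\le S/\varepsilon$. By (11), $|\chi-\chi'|\le C\kappa$. Write
$$\frac{\Delta_\tau}V=(1-\chi)\frac{\Delta_\tau}V+\chi'\frac{\Delta_\tau}{V'}+\Big(\chi-\chi'\frac V{V'}\Big)\frac{\Delta_\tau}V ,$$
and set $F=(1-\chi)M/V$ and $B=\chi'M'/V'$.

- By (12), the first term is at most $F+Ch^2S/\varepsilon=F+C\kappa S$.
- By (13) and (11), the second term is at most $B+Ch^3\le B+C\kappa S$.
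- By (10), the third term is at most $C(\kappa+h)S\le C\kappa S$.

Since $\chi$ depends only on $(z,\tau)$, the function $F$ has the stated properties. For fixed $(z',\tau)$, the function $B$ has mean zero in $u$, and $|B|\le\chi'S'$. Define
$$Y(z',\omega)=B-\tfrac\lambda2(\chi'S')^2,$$
with $Y=0$ where $V'=0$. Hoeffding's lemma gives the hypothesis of Lemma 2. Finally, $\chi'S'\le\min\{\varepsilon,CS\}$, so $B-Y\le Ctn\varepsilon S=C\kappa S$. ∎

*Step 2: the second differences telescope.* Let $\bar S(z)=\mathbb E_\tau S$ and
$$Q(z)=\frac{f(y+hv)-f(y-hv)}{V(z)}=O(h).$$
By (10), $Q(z')=[f(y+2hv)-f(y)]/V+O(h^2)$. Hence $\bar S(z)=Q(z')-Q(z)+O(h^2)$ for every $\omega$. Along every trajectory,
$$\sum_{j<k}\bar S(z_j)\le C(h+kh^2). \tag{14}$$

*Step 3: the sampling error.* Put $\Xi=(\Delta-\Delta_\tau)/V=\Xi_1+\Xi_2$, where
$$\Xi_1=\frac{D_\tau(y+hv)-D_\tau(y)}V,\qquad \Xi_2=\frac{D_\tau(y')-D_\tau(y+hv)}V .$$
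We have $\mathbb E_\omega\Xi_1=0$ and $|\Xi_1|\le Ch$. Lemma 1(d) gives $\mathbb E_\omega|\Xi_1|\le Cqh$.

Also $|\Xi_2|\le Ch^2$. Given $u$, with probability at least $1-q$ the point $y'$ equals $y+hv-(1-u)h^2g_{[m]}(x)$, which does not depend on $\tau$. Applying Lemma 1(d) to this point gives $\mathbb E_\omega|\Xi_2|\le Cqh^2$. Thus
$$|\Xi|\le Ch,\qquad |\mathbb E_\omega\Xi|+\mathbb E_\omega\Xi^2\le Cqh^2. \tag{15}$$

*Step 4: the forward supermartingale.* Lemmas 3 and 4 and the inequality $\log s\le s-1$ give
$$\log\frac{V'}V\le-\eta+X(z,\omega)+Y(z',\omega),$$
where
$$X=F+C\kappa S+\Xi+\eta\frac{D_\tau(y)}V+C\eta h .$$
Here $|X|\le Ch\le\frac14$. The terms $F$ and $D_\tau(y)$ have mean zero, $|D_\tau(y)|\le CV$, and $S^2\le ChS\le C\kappa S$. With (15) and $\eta\le h$, it follows that both $\mathbb E_\omega X$ and $\mathbb E_\omega X^2$ are at most $C(\kappa\bar S+qh^2+\eta h)$.

Since $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
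$$\mathbb E_\omega e^{4X}\le e^{4\nu(z)},\qquad \nu(z)=C\big(\kappa\bar S(z)+qh^2+\eta h\big).$$
Put $\mathcal X_k=\sum_{j<k}\big(X(z_j,\omega_j)-\nu(z_j)\big)$. Then $e^{4\mathcal X_k}$ is a supermartingale starting at $1$.

By (14) and $\eta\ge C_0h^2(q+\kappa)$, for large $C_0$ we have
$$\sum_{j<k}\nu(z_j)\le C\kappa h+Ck(\kappa h^2+qh^2+\eta h)\le1+\tfrac14\eta k .$$
Consequently,
$$\log\frac{V(z_k)}{R^2}\le1-\tfrac34\eta k+\mathcal X_k+\mathcal Y_k. \tag{16}$$

*Step 5: the tail bound.* Let $W=\sup_ke^{\eta k/2}V(z_k)/R^2$ and fix $a\ge0$. On the event $W>e^{1+2a}$, let $k\ge1$ be the first index with $e^{\eta k/2}V(z_k)>e^{1+2a}R^2$. By (16),
$$\mathcal X_k+\mathcal Y_k>2a+\eta k/4 .$$
By (10) and the minimality of $k$,
$$\|z_k-(\hat x,0)\|\le\sigma+Ch\sum_{j<k}\sqrt{V(z_j)}\le C_1Re^a/\eta$$
for an absolute constant $C_1\ge1$.

Put $\Lambda=C_1R/(\sigma\eta)\ge1/\eta$, and let $\mathcal B$ be the ball of radius $\sigma\Lambda e^a$ around $(\hat x,0)$. We have shown that $W>e^{1+2a}$ implies one of two events:

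- $\sup_k\mathcal X_k>a$;
- for some $k\ge1$, both $z_k\in\mathcal B$ and $\mathcal Y_k>a+\eta k/4$.

Apply Ville's inequality to the first event, and Lemma 2 with Markov's inequality to the second. Since $\gamma^{-1}\le e^{2\eta}$ and $\lambda=16tn$,
$$\begin{aligned}\mathbb P(W>e^{1+2a})&\le e^{-4a}+\sum_{k\ge1}e^{-\lambda a-\lambda\eta k/4+2n\eta k}(\Lambda e^a)^{2n}\\&\le e^{-4a}+\eta^{-1}\Lambda^{2n}e^{-14tna}\\&\le e^{-4a}+\big(\Lambda^{1/t}e^{-4a}\big)^{3tn}.\end{aligned}$$
If $\Lambda^{1/t}e^{-4a}\le1$, this is at most $2\Lambda^{1/t}e^{-4a}$. Otherwise the same bound on the probability is trivial.

Thus $\mathbb P(W>T)\le2\Lambda^{1/t}(e/T)^2$ for $T\ge e$. Integrating gives $\mathbb EW\le3e\Lambda^{1/t}$, which proves (8) in Case 2.

**Conclusion in both cases.** Lemma 1(a) and (7) give $f(x_k)\le CV(z_k)$. So part 1 follows from (8) and (3).

Next, $\|x_{k+1}-x_k\|\le2h\|w_k\|\le Ch\sqrt{V(z_{k+1})}$. By Minkowski's inequality and (8),
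$$\mathbb E\Big(\sum_{j\ge k}\|x_{j+1}-x_j\|\Big)^2\le C\frac{h^2}{\eta^2}\Big(\frac R{\sigma\eta}\Big)^{1/t}\rho^kR^2 .$$
Hence the iterates converge almost surely and satisfy the bound in part 2. The limit lies in $P$ by part 1 and Fatou's lemma. ∎

## Appendix 3

### Proof of Theorem 4.5

Here $c,C>0$ may depend on $K$ only. Put $\eta=1-\gamma$, $p=\beta/m\ge1/K$ and $g_k=g_{\tau_k}(x_k)$. Superscripts in parentheses denote coordinates. The claim is trivial if $\mu>1/(3K)$, so assume $\mu\le1/(3K)$ and put $s=\sqrt{2K\mu}$.

We use three systems in the first two coordinates, all with zero right-hand side:

- System I has rows $(\pm1,0)$, and $\hat x=(1,0,0)$.
- System II has rows $(\pm\sqrt{1-s^2},s)$, and $\hat x=(0,1/s,0)$.
- System III has the four rows $(\pm1,\pm1)/\sqrt2$, and $\hat x$ satisfies $\hat x^{(3)}=0$ and $2f(\hat x)=1$.

Pad each system to $m$ rows with copies of $x^{(3)}\le2+h/\eta$. Since $\sigma\le1$, the iterates never violate these rows, and the first two coordinates evolve autonomously.

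In the three systems, $d(x,P)^2$ is at most $2\theta(x)^2$, $2\theta(x)^2/s^2$ and $3\theta(x)^2$, respectively. By Lemma 1(b), all three satisfy (3). So (6) applies to each.

**Step 1: System I gives**
$$1-\rho\le\eta\qquad\text{and}\qquad \eta\ge c\delta^2. \tag{17}$$
The pair $\zeta_k=(y_k^{(1)},v_k^{(1)})$ is multiplied at each step by an independent copy of
$$T=\begin{pmatrix}1&0\\0&\gamma\end{pmatrix}\begin{pmatrix}1&(1-u)h\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\iota h&1\end{pmatrix}\begin{pmatrix}1&uh\\0&1\end{pmatrix}.$$
Here $\iota$ indicates that the violated row was sampled. It is Bernoulli$(p)$ and independent of $u$.

Let $\Sigma_k=\mathbb E\zeta_k\zeta_k^T$, which is positive definite. Denote independent copies by tildes. The identity $2\det\Sigma_k=\mathbb E\det(\zeta_k,\tilde\zeta_k)^2$, applied at time $k+1$, gives
$$\det\Sigma_{k+1}=\tfrac12\gamma^2\det\Sigma_k\cdot\mathbb E\|U\|_F^2,\qquad U=\Sigma_k^{-1/2}T^{-1}\tilde T\,\Sigma_k^{1/2}.$$
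Since $\det U=1$, we have $\|U\|_F^2\ge\max\{2,(\operatorname{tr}U)^2-2\}$. When $\iota=\tilde\iota=1$, direct multiplication gives $\operatorname{tr}U=2+\delta^2(u-\tilde u)^2$. As $\mathbb E(u-\tilde u)^2=\frac16$,
$$\det\Sigma_{k+1}\ge\gamma^2(1+p^2\delta^2/3)\det\Sigma_k .$$

On the other hand, $\mathbb E[f(x_k)\mid\zeta_k]$ is a fixed positive definite quadratic form in $\zeta_k$. So (6) shows that $\rho^{-2k}\det\Sigma_k$ is bounded in $k$. Hence $1>\rho^2\ge\gamma^2(1+p^2\delta^2/3)$. Since $\delta<2$, this gives (17).

**Step 2: System II gives**
$$1-\rho\le C\mu h^2/\eta. \tag{18}$$
Unrolling (4) gives
$$x_k=y_0+\alpha_kv_0-\sum_{j<k}c_{jk}g_j,$$
where $\alpha_k$ is independent of $v_0$ and $0\le c_{jk}\le h^2/\eta$. We have $\mathbb Ev_0=0$ and $g_j^{(2)}=s\|g_j\|$. By (6), $\mathbb E\|g_j\|\le\sqrt K\rho^{j/2}$. Since $sx^{(2)}\le\theta(x)$,
$$\mathbb E\theta(x_k)\ge s\,\mathbb Ex_k^{(2)}\ge1-\frac{s^2h^2}\eta\cdot\frac{2\sqrt K}{1-\rho}.$$
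The left side tends to zero, which proves (18).

**Step 3: System III gives**
$$h^2(h+q)\le C\eta. \tag{19}$$
By (17), we may assume $h\le h_0$, where $h_0=h_0(K)\le\frac12$ is chosen last. We may also assume $\eta\le h^2$, since otherwise (19) is immediate. From now on we drop the third coordinate, so $z_k\in\mathbb R^4$. Put $N=\lceil1/\eta\rceil$.

*(i) Moments and density.* Here $f(x)\ge c\|x\|^2$ and $\mathbb E_u\|y+uhv\|^2\ge\|y\|^2/4$. So (6) bounds $\mathbb E\|y_k\|^2$ and $\mathbb E\|g_k\|^2$ by $C$. For $\ell=\lceil1/h\rceil$,
$$y_{k+\ell}=y_k+h\Big(\sum_{j<\ell}\gamma^j\Big)v_k-\sum_{j<\ell}c_jg_{k+j},\qquad 0\le c_j\le h^2\ell .$$
The coefficient of $v_k$ is at least $c$, and the last sum is bounded by $C$ in $L^2$. Hence $\mathbb E\|z_k\|^2\le C$ for all $k$.

Each step multiplies volume by $\gamma^2$. So for $k\le N$, the density of $z_k$ is at most $C\gamma^{-2N}\le C$. The moment and density bounds together give $\varrho_0=\varrho_0(K)$ such that
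$$\mathbb P\big(\|z_k\|\le\varrho_0,\ |y_k^{(1)}|\ge c\big)\ge\tfrac12\qquad(k\le N). \tag{20}$$

*(ii) Energy balance.* Let $\tilde g=g_{\tilde\tau}(y+hv)$ for an independent sample $\tilde\tau$, and put
$$\Gamma(z)=\tfrac12\mathbb E\big[(1-u)\|g-\tilde g\|^2\big].$$
In (9), apply the subgradient inequality at $y+hv$ and complete the square. (A similar identity appears in [18].) This gives
$$\begin{aligned}h^{-2}\,\mathbb E_\omega\Delta&\ge\mathbb E\big[\tfrac12\|g\|^2-(1-u)\langle\tilde g,g\rangle\big]\\&=\Gamma(z)+\int_0^1u\,[f(y+uhv)-f(y+hv)]\,du\\&\ge\Gamma(z)-\tfrac16[f(y+2hv)-f(y+hv)],\end{aligned}$$
where the last line uses convexity.

We have $f(y+2hv)=f(y'+hv')+O(h^2\|z\|^2)$, so the last bracket telescopes up to this error. Friction removes at most $C\eta\|z\|^2$ of energy per step. Summing over $k<N$ and using $\mathbb EH(z_N)\le C$, we obtain
$$\bar\Gamma:=\frac1N\sum_{k<N}\mathbb E\Gamma(z_k)\le C\Big(\frac\eta{h^2}+h^2\Big). \tag{21}$$

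*(iii) Sampling gives $\bar\Gamma\ge cq$.* Let $a$ be the row selected from $[m]$ at $y+hv$. With probability $p$, we have $\langle\tilde g,a\rangle=\theta(y+hv)$. Otherwise $\langle\tilde g,a\rangle\le0$. Hence
$$\Gamma(z)\ge\tfrac14\operatorname{Var}\langle\tilde g,a\rangle\ge\tfrac14pq\,\theta(y+hv)^2 .$$
For small $h_0$, (20) now gives the claim.

*(iv) Changes of row give $\bar\Gamma\ge ch$.* For $\varrho\ge\varrho_0$, define
$$\chi(z)=\min\{1,(2-\|z\|/\varrho)^+\},\qquad G(z)=\operatorname{sign}(y^{(1)})\,v^{(1)}\chi(z),$$
$$\mathcal C=\Big\{z:\ \|z\|\le3\varrho,\ \min_{0\le u\le1}|y^{(1)}+uhv^{(1)}|\le6\varrho h^2\Big\}.$$
Then $|G|\le2\varrho$. Also $\|z'-z\|\le Ch\|z\|$. So for small $h_0$, both $\chi(z)$ and $\chi(z')$ vanish if $\|z\|>3\varrho$, and both equal one if $\|z\|<\varrho/2$.

Suppose $\|z\|\le3\varrho$ and $z\notin\mathcal C$. Since $\|y'-y-hv\|\le6\varrho h^2$, the first coordinates of $y$, $x$ and $y'$ have the same sign. Moreover, $\mathbb E_u|x^{(1)}|\ge|y^{(1)}|/2$.

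For almost every $x$, the most violated row is selected with probability $p$, and it contributes $(|x^{(1)}|+|x^{(2)}|)/2$ to $\operatorname{sign}(x^{(1)})g^{(1)}$. At most one row contributes negatively. It is selected with probability at most $p$ and contributes at least $-|x^{(2)}|/2$. Thus
$$\operatorname{sign}(x^{(1)})\,\mathbb E_\tau g^{(1)}\ge p|x^{(1)}|/2 .$$

Using $v'-v=-\eta v-\gamma hg$ and $\eta\le h^2$, we obtain for almost every $z$
$$\mathbb E_\omega G(z')-G(z)\le-ch|y^{(1)}|\mathbf 1_{\{\|z\|\le\varrho\}}+C\varrho\big(h^2+h\mathbf 1_{\{\|z\|\ge\varrho/2\}}+\mathbf 1_{\mathcal C}(z)\big),$$
with $c,C$ independent of $\varrho$. At $z=z_k$, the first term has expectation at most $-ch$, by (20). Also $\varrho\,\mathbb P(\|z_k\|\ge\varrho/2)\le C/\varrho$.

Fix $\varrho=\varrho(K)$ large and sum over $k<N$. Since $|G|\le2\varrho$ and $hN\ge1/h$, for small $h_0$ we get
$$\frac1N\sum_{k<N}\mathbb P(z_k\in\mathcal C)\ge ch. \tag{22}$$

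Remove from $\mathcal C$ all states with
$$|y^{(1)}|\le\epsilon h,\qquad\text{or}\qquad |y^{(1)}+hv^{(1)}|\le\epsilon h,\qquad\text{or}\qquad |y^{(2)}|\le\epsilon .$$
Since $|y^{(1)}|\le Ch$ on $\mathcal C$, the removed set has volume at most $C\epsilon h$. By the density bound, we can fix $\epsilon=\epsilon(K)>0$ so that (22) holds for the remaining set, with $c$ halved.

Now take $h_0<\epsilon/(6\varrho)$. At a remaining state, $y^{(1)}$ and $y^{(1)}+hv^{(1)}$ have opposite signs. For $u<\epsilon/(3\varrho)$, the coordinate $x^{(1)}$ has the sign of $y^{(1)}$. The second coordinate has absolute value at least $\epsilon/2$ along the whole segment from $y$ to $y+hv$.

With probability $p^2$, both samples contain their respective most violated rows. For these $u$, we then have $\|g-\tilde g\|\ge\epsilon/2$. Hence $\Gamma\ge c$ on the remaining set, and $\bar\Gamma\ge ch$.

Combining (iii), (iv) and (21) gives $c(h+q)\le C(\eta/h^2+h^2)$. For small $h_0$, the term $Ch^2$ is absorbed by the left side. This proves (19).

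**Step 4: combining the systems.** From (18) and (19),
$$1-\rho\le\frac{C\mu}{h+q}.$$
From (17) and (18), $(1-\rho)^2\le C\mu h^2$. Therefore
$$(1-\rho)^4\le\frac{C\mu^2}{h^2}\cdot\mu h^2=C\mu^3 .$$
Thus $(1-\rho)q\le C\mu$ and $(1-\rho)\mu^{1/4}\le C\mu$. Adding these proves the theorem. ∎

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[2] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[3] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35, 2010.

[4] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[5] J. A. De Loera, J. Haddock and D. Needell. A sampling Kaczmarz–Motzkin algorithm for linear feasibility. *SIAM J. Sci. Comput.* 39, 2017.

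[6] M. S. Morshed and M. Noor-E-Alam. Heavy ball momentum induced sampling Kaczmarz Motzkin methods for linear feasibility problems. arXiv:2009.08251.

[7] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.

[8] M. S. Morshed, M. S. Islam and M. Noor-E-Alam. Sampling Kaczmarz Motzkin method for linear feasibility problems: generalization & acceleration. arXiv:2002.07321.

[9] M. S. Morshed and M. Noor-E-Alam. Sketch & project methods for linear feasibility problems: greedy sampling & momentum. arXiv:2012.02913.

[10] M. S. Morshed, M. S. Islam and M. Noor-E-Alam. Accelerated sampling Kaczmarz Motzkin algorithm for the linear feasibility problem. arXiv:1902.03502.

[11] J. Liu and S. J. Wright. An accelerated randomized Kaczmarz algorithm. *Math. Comp.* 85, 2016.

[12] N. Loizou and P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. arXiv:1712.09677.

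[13] R. Bollapragada, T. Chen and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.

[14] S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.

[15] I. Necoara, Yu. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175, 2019.

[16] N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM J. Optim.* 22, 2012.

[17] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.

[18] C. He and S. Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743.

[19] N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.

[20] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

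[21] R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.

[22] J.-F. Aujol, C. Dossal and A. Rondepierre. Convergence rates of the heavy-ball method under the Łojasiewicz property. *Math. Program.* 198, 2023.

[23] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
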